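# The cost of transient frequency safety under small random injections: exact asymptotics and regional control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the least average control effort that keeps selected bus frequencies within hard limits at all times. The network is fixed and linearized, the inputs do not saturate, and the injections are Ornstein–Uhlenbeck processes whose amplitude $\epsilon$ tends to zero. The optimal effort is asymptotic to the open-loop rate of violations times a cost per violation, which is explicit up to a constant given by a scalar control problem. If the nearest forecast error lies $r$ hops from the most exposed buses, the effort exceeds that under exact forecasts by a factor of order $\epsilon^{-2/(4r+3)}$. In this case a regional controller, designed offline from the network model, asymptotically matches the best centralized one, and the non-convex deadband stability constraint costs nothing to leading order. For exact forecasts, we obtain the gain from cooperation and the price of that constraint in closed form. Locally Lipschitz barrier feedbacks that are not retuned with $\epsilon$ are exponentially suboptimal.

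## I. Introduction

Frequency limits must hold at every instant, and the reserves that enforce them are expensive. Zhang and Cortés [1] proposed to save effort by letting the actuators of a region act together on forecasts of its injections. Their controller is safe and stable, but its effort is not compared with the optimum. This leaves open how much effort safety requires, and how much of it is due to regional information, to forecast errors, or to the stability constraint. We answer these questions for random injections that rarely push the frequency to its limits.

*Literature review:* The barrier controller of [2] was developed into predictive controllers in [1], [3] and into a two-layer design in [4]. Decentralized barrier filters for inverters appear in [5]. These works certify safety and do not identify the minimal effort. Near-optimality of local controllers is known for smooth problems without hard state constraints [6], [7].

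In stochastic control, the logarithmic transformation connects quadratic effort with exit probabilities when noise and control enter through the same channels [8], [9]. Chertkov [10] gives suboptimality certificates for stochastic grid controllers. In our problem the channels differ: white noise reaches a frequency through at least two integrations, while the input reaches it through one.

We borrow several ideas. The prediction of Gaussian level crossings is studied in [11]. Conditioning on a high value is Pickands' method [12], and the limit process below is of Brown–Resnick type [13]. Our scalar problem is related to the stochastic target problems of [14], [15], and one of its bounds uses the tracking strategy of [14]. Placing a safety layer over a planning layer follows [4]. To our knowledge, the asymptotics of the optimal effort are new, even for a single bus.

*Statement of contribution:* For the linearized model with Ornstein–Uhlenbeck injections, we prove the following as $\epsilon\to0$.

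1. With imperfect forecasts, we find the optimal effort up to a factor $1+o(1)$ (Theorem V.1). The lower bound covers all centralized, nonlinear, history-dependent controllers. A regional controller that obeys the stability constraint of [1] attains it. Neither the forecast horizon nor the assisting actuators affect the leading term.
2. With exact forecasts, both do, and we find the optimal effort with and without the stability constraint (Theorem VI.1).
3. Every fixed locally Lipschitz barrier feedback loses a factor $e^{c/\epsilon^2}$ (Proposition VI.2).

## II. Preliminaries

*1) Notation.* We write $x^+=\max\{x,0\}$, $\|Z\|_2=(\mathbb EZ^2)^{1/2}$, and $\varphi$ for the standard normal density. The symbol $\sim$ means that a ratio tends to one as $\epsilon\to0$, and $\asymp$ that it is bounded above and below. Positive constants $c,C$ are independent of $\epsilon$. Long-run averages are denoted by
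$$\overline{\mathbb E}F=\limsup_{\bar t\to\infty}\frac1{\bar t}\int_0^{\bar t}\mathbb EF(t)\,dt,$$
and $\overline{\mathbb P}$ is defined in the same way.

*2) Gaussian processes.* We use two standard results [16].

- *Rice's formula.* A centered stationary Gaussian process $y$ with $C^1$ paths, $\|y\|_2=1$ and $\|\dot y\|_2=\lambda$ upcrosses level $v$ at mean rate $\frac\lambda{2\pi}e^{-v^2/2}$.
- *Borell's inequality.* The supremum of a continuous centered Gaussian process on a compact set, with variances at most $\sigma^2$, exceeds its mean by $v$ with probability at most $e^{-v^2/2\sigma^2}$.

Means of suprema are bounded through
$$\sup_{[\tau_0,\tau_1]}F\le F(\tau_0)+\int_{\tau_0}^{\tau_1}(\dot F)^+d\tau.\tag{1}$$

**Lemma II.1** *(Conditioning on a high value).* Let $(y,Z)$ be a centered Gaussian vector of fixed dimension that depends on $a\to\infty$, with $\|y\|_2=1$. Let $F(x,z)$ have polynomial growth and vanish for $x<-C(1+\|z\|)$. If $\operatorname{Cov}Z$ and $a\mathbb E[yZ]$ are bounded, then so is
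$$\frac a{\varphi(a)}\mathbb EF(a(y-a),Z),$$
by a constant that depends only on these bounds and on $F$. If they converge to $\Sigma$ and $\bar z$, and $F$ is continuous, this quantity converges to $\int e^{-x}\mathbb EF(x,Z_\infty)\,dx$, where $Z_\infty$ has law $\mathcal N(\bar z,\Sigma)$.

*Proof.* The variable $a(y-a)$ has density $a^{-1}\varphi(a)e^{-x-x^2/2a^2}$. Given its value $x$,
$$Z=a\mathbb E[yZ](1+x/a^2)+\Sigma_a^{1/2}Z_0,$$
with $Z_0$ standard normal and $\Sigma_a-\operatorname{Cov}Z\to0$. For large $a$, the integrand therefore vanishes unless $x\ge-C'(1+\|Z_0\|)$. This provides an integrable majorant, and dominated convergence applies. ∎

## III. Problem statement

### A. Power network model

Consider a connected graph with bus set $\mathcal I$ and incidence matrix $D$. As in [1], deviations from a balanced operating point obey
$$\dot f=Y_bD\omega,\qquad M\dot\omega=-E\omega-D^Tf+p+u.\tag{2}$$
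The matrices $Y_b,M,E$ are diagonal, with positive entries $b_e,M_i,E_i$. The input $u$ is supported on $\mathcal I^u$, and the protected buses form a nonempty set $\mathcal I^\omega\subseteq\mathcal I^u$.

We write (2) as $\dot x=Ax+B(p+u)$, with $x=(f,\omega)$ and $x(0)=0$. The state remains in $\mathcal X=\operatorname{range}(Y_bD)\times\mathbb R^{|\mathcal I|}$. On this space $A$ is Hurwitz, by LaSalle's principle for the energy $V=\frac12(f^TY_b^{-1}f+\omega^TM\omega)$. Let $g_{ij}$ be the impulse response from $u_j$ to $\omega_i$. It decays exponentially, $g_{ii}(0)=1/M_i$, and $g_{ij}(0)=0$ for $j\ne i$.

**Assumption III.1** *(Injections and forecasts).* The injections are
$$p_j=\epsilon\Big(\sqrt{1-\varrho_j^2}\;\xi_j+\varrho_j\zeta_j\Big),\qquad d\zeta_j=-T_j^{-1}\zeta_j\,dt+\varsigma_j\,d\beta_j,\tag{3}$$
where $T_j,\varsigma_j>0$, $\varrho_j\in[0,1]$, and $\beta_j$ is a Brownian motion. The process $\xi_j$ has the same law as $\zeta_j$. All the $\xi_j$ and $\zeta_j$ are stationary and mutually independent. For a fixed horizon $H>0$, the information available at time $t$ is
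$$\mathcal F_t=\sigma\big(\xi(s),\,s\le t+H;\ \zeta(s),\,s\le t\big).$$

This assumption holds throughout, and all parameters other than $\epsilon$ are fixed. The law of $p$ does not depend on $\varrho$. The forecast $p^{fcst}_t(\tau)=\mathbb E[p(\tau)|\mathcal F_t]$, for $\tau\in[t,t+H]$, is exact at bus $j$ when $\varrho_j=0$. There is no preview at that bus when $\varrho_j=1$.

### B. Control goal

*1) Frequency invariance.* An input is *admissible* if it is $\mathcal F_t$-progressive, locally square integrable, and almost surely gives $|\omega_i(t)|\le\bar\omega_i$ for all $t\ge0$ and $i\in\mathcal I^\omega$.

*2) Stability.* Fix thresholds $\omega_j^{\rm thr}>0$, with $\omega^{\rm thr}_i<\bar\omega_i$ on $\mathcal I^\omega$. The non-convex stability constraint of [1] is
$$u_j\ne0\ \Longrightarrow\ -\operatorname{sign}(u_j)\,\omega_j\ge\omega_j^{\rm thr}.\tag{4}$$

*3) Effort.* Let $J(u)=\overline{\mathbb E}\sum_jc_ju_j^2$, with weights $c_j>0$. We denote by $J^*$ its infimum over admissible inputs, and by $J^*_\Phi\ge J^*$ its infimum over those that also satisfy (4).

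*4) Regional information.* The *$r$-region* of a bus consists of the buses within $r$ hops of it. Its data are the frequencies and forecasts at these buses, and the flows on all lines incident to them.

## IV. Optimal control of a single violation

This section identifies the scales of an open-loop violation and studies the scalar problem of averting one.

### A. Open-loop violations and their prediction

Let $x^o$ be the stationary solution of (2) with $u=0$. Define $\sigma_i,\lambda_i$ by $\|\omega_i^o\|_2=\epsilon\sigma_i$ and $\|\dot\omega_i^o\|_2=\epsilon\sigma_i\lambda_i$, and set
$$a_i=\frac{\bar\omega_i}{\epsilon\sigma_i},\qquad R_i=\frac{\lambda_i}{2\pi}e^{-a_i^2/2},\qquad\delta_i=\frac{\epsilon\sigma_i}{a_i}.\tag{5}$$
Each limit of bus $i$ is violated at rate $R_i$, with overshoots of order $\delta_i$. Let $a=\min_{i\in\mathcal I^\omega}a_i\asymp1/\epsilon$.

A *face* is a pair $\alpha=(i,\pm)$ with $i\in\mathcal I^\omega$, and we put $y_\alpha=\pm\omega_i^o/(\epsilon\sigma_i)$. The face and its bus are *critical* if $a_i=a$. These are the most exposed buses. We drop subscripts when one face is under discussion.

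The spectral density of $\omega^o$ is positive definite at every nonzero frequency, so no two distinct variables $y_\alpha(\tau)$ coincide. Their correlations are continuous and vanish at large lags. Hence, for each $\theta>0$, there is $\rho_0<1$ such that
$$\mathbb E[y_\alpha(\tau)y_{\alpha'}(\tau')]\le\rho_0\quad\text{if }\alpha\ne\alpha'\text{ or }|\tau-\tau'|\ge\theta.\tag{6}$$

Suppose that $\varrho\ne0$. Let $r_i$ be the distance from $i$ to the nearest bus $j$ with $\varrho_j>0$, and put $\nu_i=4r_i+3$. Let $\Upsilon_{ij}$ be the sum of $\prod b_e/\prod M_k$ over shortest paths from $i$ to $j$. The products run over the lines and buses of the path, endpoints included. Define
$$\Lambda_i=\sum_{j:\,\operatorname{dist}(i,j)=r_i}\frac{(\varrho_j\varsigma_j\Upsilon_{ij})^2}{\nu_i\,((2r_i+1)!)^2},\qquad h_i=\Big(\frac{\sigma_i^2}{\Lambda_ia_i^2}\Big)^{1/\nu_i}.\tag{7}$$
We call $h_i$ the *warning time*: it is the lead at which the prediction error has the size of the overshoot. Since $\nu_i\ge3$, we have $h_i\to0$ and $ah_i\to\infty$.

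Fix a critical face. Let $\mathcal L_t\subset\mathcal F_t$ be generated by the data of its $r$-region at time $t$, evaluated along $x^o$. Define
$$\hat y_t(\tau)=\mathbb E[y(\tau)|\mathcal F_t],\qquad\tilde y_t(\tau)=\mathbb E[y(\tau)|\mathcal L_t],$$
with errors $e_t=y-\hat y_t$ and $\tilde e_t=y-\tilde y_t$. Dots denote derivatives in $\tau$.

**Lemma IV.1** *(Regional prediction is asymptotically optimal).* For $\ell=\tau-t\in[0,H]$,
$$a^2\|e_t(\tau)\|_2^2=(\ell/h)^\nu(1+O(\ell)),$$
$$\|\tilde e_t(\tau)-e_t(\tau)\|_2\le C\ell^{(\nu+1)/2},\qquad\|\dot e_t(\tau)\|_2+\|\dot{\tilde e}_t(\tau)\|_2\le C\ell^{\nu/2-1}.$$

*Proof.* The off-diagonal entries of $A$ link only a frequency and an incident flow, so one hop takes two applications of $A$. With $d=\operatorname{dist}(i,j)$, the exponential series gives $g_{ij}(\ell)=\Upsilon_{ij}\ell^{2d}/(2d)!+O(\ell^{2d+1})$. Moreover,
$$e_t(\tau)=\int_t^\tau k(\tau-s)^Td\beta(s),\qquad k_j(\ell)=\pm\frac{\varrho_j\varsigma_j}{\sigma_i}\int_0^\ell g_{ij}(\ell-s)e^{-s/T_j}ds.\tag{8}$$
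Thus $k=O(\ell^{2r+1})$ and $\dot k=O(\ell^{2r})$. The Itô isometry gives the claims on $e$ and $\dot e$.

Up to normalization, $\hat y_t(\tau)$ is the $\omega_i$-component of
$$e^{A\ell}x^o(t)+\int_t^\tau e^{A(\tau-s)}Bp_t^{fcst}(s)\,ds.$$
The terms of $\hat y_t(\tau)$ that involve data outside the region have norm $O(\ell^{2r+2})$, and their derivatives have norm $O(\ell^{2r+1})$. The difference $\tilde e-e$ is the sum of these terms minus its projection on $\mathcal L_t$, so it obeys the same bounds. ∎

The predictor $\tilde y_t(\tau)$ is $C^1$ in $\tau$ and linear in the regional data. We fix a version whose coefficients on the regional state are $O(a)$, uniformly for $\ell\le H$.

### B. The scalar problem

Let $s$ denote the time remaining before a peak, in units of $h$. Let $X_s$ be the predicted overshoot, in units of $\delta$. The limiting model is the $\sigma$-finite law $\mathbb Q$ of
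$$X_s=X_0-\beta(s^\nu)-s^\nu,$$
where $X_0$ has intensity $e^{-x}dx$ on $\mathbb R$ and $\beta$ is an independent scalar Brownian motion. We write $\mathbb Q[\cdot]$ for integrals. Information grows as $s$ decreases, through $\mathcal H_s=\sigma(X_{s'}:s'\ge s)$.

A change of variable gives $\mathbb Q[F(X+v)]=e^v\mathbb Q[F(X)]$ for constant $v$. Also, the Cameron–Martin formula shows that $X_s$ has intensity $e^{-x-s^\nu/2}dx$. It shows too that, given $\mathcal H_s$, the process continues with independent centered Gaussian increments, and $X_{s'}-X_s$ has variance $s^\nu-s'^\nu$ for $s'<s$.

Define
$$\kappa_\nu=\inf\Big\{\mathbb Q\Big[\int_0^\infty U_s^2ds\Big]:\ U\ge0\text{ is }\mathcal H_s\text{-adapted},\ \int_0^\infty U_s\,ds\ge X_0\Big\}.\tag{9}$$
For $Y\ge0$, put $Y_s=\mathbb Q[Y|\mathcal H_s]$ and $I(Y)=\int_0^\infty\mathbb Q[Y_s^2]ds$. Every feasible $U$ satisfies $\mathbb Q[YX_0]\le\int\mathbb Q[Y_sU_s]ds$. Whenever the terms are finite, it follows that
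$$\kappa_\nu\ge\mathcal D(Y):=2\mathbb Q[YX_0]-I(Y).\tag{10}$$

**Lemma IV.2** *(Bounds on the constant).*
$$\frac{2\,\Gamma(2+1/\nu)}{\Gamma(2+2/\nu)}\le\kappa_\nu\le\frac{2\,\Gamma(2-2/\nu)}{\Gamma(2-1/\nu)}.$$

*Proof.* Take $Y=X_0^+$, so that $\mathbb Q[YX_0]=2$. Plancherel's identity, applied to $x^+e^{-x/2}$, gives
$$Q(s):=\mathbb Q[Y_s^2]=\frac1{2\pi}\int_{\mathbb R}\frac{e^{-s^\nu(1/4+v^2)}}{(1/4+v^2)^2}\,dv.$$
The best multiple of $Y$ in (10) yields $\kappa_\nu\ge4/\int_0^\infty Q$.

For the upper bound, start at $s=S$. Spread $Y_S$, and each later increment of the martingale $Y_s$, uniformly over the remaining time, as in [14]. The total delivered is $X_0^+$, at cost $Q(S)/S-\int_0^SQ'(s)s^{-1}ds$. Take the positive part of this control and let $S\to\infty$.

Both bounds are evaluated with $\frac1{2\pi}\int(1/4+v^2)^{-q}dv=\Gamma(2q-1)/\Gamma(q)^2$. ∎

**Lemma IV.3** *(Regular near-optimal solutions).* For every $\eta\in(0,1)$ there is a grid $s_0>\dots>s_N>s_{N+1}=0$, with steps $\Delta_k=s_k-s_{k+1}$ and with $s_N$ as small as desired, for which the following hold.

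(i) Some continuous, compactly supported function $Y\ge0$ of $(X_{s_0},\dots,X_{s_{N+1}})$ has $\mathcal D(Y)\ge\kappa_\nu-\eta$.

(ii) There are smooth Lipschitz functions $U_k(x_0,\dots,x_k)$, $k\le N$, that do not decrease when the same positive constant is added to all arguments. They satisfy $0\le U_k\le C(x_k+C)^+$ and
$$\sum_k\Delta_kU_k\ge x_N+\eta,\qquad\sum_k\Delta_k\mathbb Q\big[U_k(X_{s_0},\dots,X_{s_k})^2\big]\le e^{3\eta}(\kappa_\nu+\eta).$$

*Proof.* Take $s_k=Sq^k$ for $k\le N$, with $S\ge1$, $q<1$ and $s_N\le1$. Put $\phi_N(x)=x^+/\Delta_N$. Going backward, let $\bar\phi_k$ be the convolution of $\phi_{k+1}$ with $\mathcal N(0,s_k^\nu-s_{k+1}^\nu)$. Let $\phi_k(x)$ be the unique solution of $U=\bar\phi_k(x-\Delta_kU)$. By induction, $\phi_k\ge0$, and both $\phi_k(x)$ and $x-\Delta_k\phi_k(x)$ are nondecreasing. Set
$$U_k=\phi_k\Big(X_{s_k}-\sum_{l<k}\Delta_lU_l\Big),\qquad Y=U_N,\qquad\hat\kappa=\sum_k\Delta_k\mathbb Q[U_k^2].$$
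These functions are Lipschitz and monotone under common shifts. They form a martingale, so
$$U_k=Y_{s_k}\le\mathbb Q[X^+_{s_N}|\mathcal H_{s_k}]/\Delta_N.\tag{11}$$
In particular, $\hat\kappa<\infty$. Also $\sum_k\Delta_kU_k\ge X_{s_N}$, with equality when $Y>0$. Hence $\mathbb Q[YX_0]=\mathbb Q[YX_{s_N}]=\hat\kappa$.

The function $\mathbb Q[Y_s^2]$ is nonincreasing and the grid is geometric, so its integral over $(0,S)$ is at most $\hat\kappa/q$. By Minkowski's inequality, convolution with $\mathcal N(0,v)$ has norm at most $e^{v/8}$ on $L^2(e^{-x}dx)$. For $s>S$, this gives
$$\mathbb Q[Y_s^2]\le e^{-(s^\nu-S^\nu)/4}\,\mathbb Q[U_0^2]\le e^{-(s-S)/4}\,\hat\kappa/S.$$

To make the grid control feasible for (9), correct it at each $s=2^{-m}s_N$, $m\ge1$, by adding $2|X_s^+-X_{2s}^+|/s$ on $(s/2,s]$. This correction has squared norm at most $Cs^{\nu-1}$. Altogether,
$$(2-1/q-4/S)\,\hat\kappa\le\mathcal D(Y)\le\kappa_\nu\le\big(\sqrt{\hat\kappa}+Cs_N^{(\nu-1)/2}\big)^2.$$
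Thus $\hat\kappa$ and $\mathcal D(Y)$ tend to $\kappa_\nu$ as $q\to1$, $S\to\infty$ and $s_N\to0$.

For (i), multiply $Y$ by a wide continuous cutoff with values in $[0,1]$. This does not increase $I(Y)$ and changes $\mathbb Q[YX_0]$ arbitrarily little.

For (ii), replace $U_k(x)$ by $(U_k(x+3\eta\mathbf 1)-\eta/S)^+$. By (11), this function vanishes when $x_k$ is sufficiently negative. The weighted sum of these functions is at least $x_N+2\eta$, and their cost is at most $e^{3\eta}\hat\kappa$. Mollifying with a sufficiently narrow nonnegative kernel completes the proof. ∎

## V. From centralized to regional closed-loop control

We now show that the scalar problem determines the optimal effort of the whole network.

**Theorem V.1** *(Optimal effort under imperfect forecasts).* Under Assumption III.1 with $\varrho\ne0$, as $\epsilon\to0$,
$$J^*\sim J^*_\Phi\sim\sum_{i\in\mathcal I^\omega}2R_i\,\kappa_{\nu_i}\frac{c_iM_i^2\delta_i^2}{h_i}.\tag{12}$$
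This value is attained asymptotically by admissible controllers that satisfy (4) and act only on $\mathcal I^\omega$. Their coefficients depend on $\epsilon$ and on the network model. Online, bus $i$ uses only the data of its $r_i$-region and its own past input.

Noncritical buses contribute an exponentially small fraction of the sum. It therefore suffices to prove matching bounds with the sum restricted to critical buses.

### A. Lower bound for centralized control

We construct a Lagrange multiplier concentrated at high peaks. Fix a critical face, the function $Y$ of Lemma IV.3(i), and a continuous compactly supported probability density $\psi$. Put $X^\tau_s=a(\hat y_{\tau-sh}(\tau)-a)$ and
$$\mu(\tau)=a\lambda^2\,\psi(\dot y(\tau))\;Y\Big(X^\tau+\frac{\dot y(\tau)^2}{2\lambda^2}\Big).\tag{13}$$
For use in Section VI we also allow $\varrho=0$. In that case we set $h=1$ and let $Y\ge0$ be a continuous compactly supported function of $X_0$ alone.

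**Lemma V.2** *(Moments of the multiplier).* Let $g$ be piecewise continuous and exponentially decaying, and put $\pi=\int_0^\infty g(\tau)\mathbb E[\mu(\tau)|\mathcal F_0]d\tau$. With $\iota=\int v^2\psi(v)\,dv/(2\lambda^2)$,
$$\frac{\mathbb E[\mu(0)\,a(y(0)-a)]}{R}\to\mathbb Q[Y(X_0-\iota)],\qquad\frac{\mathbb E\pi^2}{Rh}\to\begin{cases}g(0^+)^2I(Y),&\varrho\ne0,\\[2pt] \mathbb Q[Y^2]\int_0^Hg^2,&\varrho=0.\end{cases}$$
For two distinct critical faces, the mixed moment of the corresponding variables $\pi$ is $O(Re^{-ca^2})$.

*Proof.* Suppose first that $\varrho\ne0$. We have $X_s^\tau-X_0^\tau=-ae_{\tau-sh}(\tau)$ and $\mathbb E[ye]=\|e\|_2^2$. We also have $\mathbb E[y\dot y]=0$ and $\mathbb E[\dot y\,ae]=\mathbb E[\dot e\,ae]\to0$. By Lemma IV.1, the limit in Lemma II.1 is therefore the following: $X^\tau$ becomes $X$ under $\mathbb Q$, and $\dot y(\tau)$ becomes an independent variable $v$ with law $\mathcal N(0,\lambda^2)$.

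The shift in (13) produces a factor $e^{v^2/2\lambda^2}$, which cancels the exponential in the density of $v$. Since $R=\lambda\varphi(a)/\sqrt{2\pi}$, the first limit follows.

For the second limit, resample the noise conditionally on $\mathcal F_0$, and mark the copy by a star. Then
$$\mathbb E\pi^2=\iint g(\tau)g(\tau')\,\mathbb E[\mu(\tau)\mu^\star(\tau')]\,d\tau\,d\tau'.$$

*Domination.* Let $\rho^\star$ be the correlation of $y(\tau)$ and $y^\star(\tau')$. Then
$$2(1-\rho^\star)=\|\hat y_0(\tau)-\hat y_0(\tau')\|_2^2+\|e_0(\tau)\|_2^2+\|e_0(\tau')\|_2^2.$$
The right side is at least $\|e_0(\tau)\|_2^2$ and at least $\frac12\|y(\tau)-y(\tau')\|_2^2$. Now $\mu\le Ca$, and $\mu\ne0$ requires $y\ge a-C/a$. The Gaussian tail bound for $y(\tau)+y^\star(\tau')$, together with (6), gives
$$\mathbb E[\mu(\tau)\mu^\star(\tau')]\le CaR\exp\Big(-ca^2\big[\|e_0(\tau)\|_2^2+\min\{1,|\tau-\tau'|^2\}\big]\Big).\tag{14}$$
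For distinct faces the same argument gives $CaRe^{-ca^2}$, which proves the claim on mixed moments.

*Pointwise limit.* Put $\tau=sh$ and $\tau'=\tau+w/a$, with $s>0$ and $w$ fixed. In the sense of Lemma II.1, the pair $(X^\tau,X^{\star\tau})$ becomes two copies $X,X^\star$ that are conditionally independent given $\mathcal H_s$.

The covariance function of $y$ is $C^2$, with expansion $1-\lambda^2t^2/2+o(t^2)$. Hence $a(y(\tau')-y(\tau))$ becomes $wv-\lambda^2w^2/2$, and $\dot y(\tau')$ becomes $v-\lambda^2w$.

The other terms that arise in passing from $\tau$ to $\tau'$ in the copy are negligible. Indeed, by (8), moving $t$ or $\tau$ by $O(1/a)$ changes $ae_t(\tau)$ by $O((ah)^{-1/2})$ in $L^2$, and $\|\dot e\|_2\to0$. Each such term $Z$ is independent of $\mathcal F_{-Ch}$, so also
$$a\mathbb E[y(\tau)Z]=\mathbb E[ae_{-Ch}(\tau)Z]\to0.$$

Since
$$wv-\frac{\lambda^2w^2}2+\frac{(v-\lambda^2w)^2}{2\lambda^2}=\frac{v^2}{2\lambda^2},$$
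both copies of $Y$ receive the same shift. Therefore
$$\frac{\mathbb E[\mu(\tau)\mu^\star(\tau')]}{aR}\to\mathbb Q[Y_s^2]\;\lambda^2\!\int\psi(v)\psi(v-\lambda^2w)\,dv.$$
The integral of the right side over $w$ is $\mathbb Q[Y_s^2]$.

By (14), the region where $\tau>1$ or $|\tau-\tau'|>1$ contributes $O(Re^{-ca^2})$. Elsewhere the rescaled integrand is at most $Ce^{-c(s^\nu+w^2)}$. Dominated convergence proves the case $\varrho\ne0$.

If $\varrho=0$, the same calculations apply for $\tau<H$, with $e=0$. For $\tau>H$ we have $\|e_0(\tau)\|_2>0$, so the limit is zero by (14). The region $|\tau-\tau'|>1$ is negligible as before, and $C|g(\tau)|e^{-cw^2}$ is a majorant on the rest. ∎

*Proof of the lower bound in Theorem V.1.* Let $u$ be admissible with $J(u)<\infty$. Up to an exponentially decaying initial term, safety at the face $(i,\pm)$ reads
$$\delta_i\,a(y_\alpha(\tau)-a)\le\mp\sum_j\int_0^\tau g_{ij}(\tau-t)u_j(t)\,dt.$$
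Multiply by $L_\alpha\mu_\alpha(\tau)$, with constants $L_\alpha>0$, sum over critical faces, and average over $[0,\bar t]$. By Cauchy–Schwarz, the endpoint error in exchanging the integrals is $O(\bar t^{-1/2})$. Since $u$ is adapted,
$$\sum_\alpha L_\alpha\delta_i\,\mathbb E[\mu_\alpha\,a(y_\alpha-a)]\le\overline{\mathbb E}\sum_ju_j\pi_j\le\frac{J(u)}2+\sum_{j\in\mathcal I^u}\frac{\mathbb E\pi_j^2}{2c_j},\tag{15}$$
where
$$\pi_j(t)=\sum_\alpha\mp L_\alpha\int_0^\infty g_{ij}(s)\,\mathbb E[\mu_\alpha(t+s)|\mathcal F_t]\,ds.$$
Choose $L_\alpha=c_iM_i^2\delta_i/h_i$. Lemma V.2 and the values of $g_{ij}(0)$ give, uniformly in $u$,
$$J(u)\ge\sum_\alpha R_i\frac{c_iM_i^2\delta_i^2}{h_i}\big(\mathcal D(Y)-2\iota\,\mathbb Q[Y]-o(1)\big).$$
Let $\epsilon\to0$, then concentrate $\psi$ at zero, and finally let $\eta\to0$. ∎

### B. Regional planning

Fix a critical face, $\eta\in(0,1)$, and the functions $U_k$ of Lemma IV.3(ii). Choose a smooth convex $\chi$ with $\chi=0$ on $(-\infty,-\eta]$ and $\chi(x)=x+\eta/2$ for $x\ge0$. Then $x+\eta/2\le\chi(x)\le(x+\eta)^+$.

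The plan runs the scalar policy for every target time $\tau$ and serves the largest request. Write $\lfloor\tau\rfloor_d=d\lfloor\tau/d\rfloor$, $b=\sqrt{h/a}$ and $d_m=2^{-m}s_Nh$. Let $\bar m$ be the first index with $d_{\bar m}\le a^{-2}$. The sampling times of the target $\tau$ are
$$t_k=\lfloor\tau\rfloor_b-s_kh\quad(0\le k\le N),\qquad t'_m=\lfloor\tau\rfloor_{d_m}-d_m\quad(1\le m\le\bar m).$$
We also set $t_{N+1}=\lfloor\tau\rfloor_b$ and $t'_0=t_N$. Note that $t'_{m-1}<t'_m$.

With $\tilde X(t,\tau)=a(\tilde y_t(\tau)-a)$, define
$$P_k(\tau)=U_k\big(\tilde X(t_0,\tau),\dots,\tilde X(t_k,\tau)\big),$$
$$G_m(\tau)=\chi(\tilde X(t'_m,\tau))-\chi(\tilde X(t'_{m-1},\tau)).$$
The plan is
$$\Pi(t)=\sup_{k,\tau:\ t_k\le t<t_{k+1}}\frac{P_k(\tau)}h+\sum_{m=1}^{\bar m}\ \sup_{\tau:\ t'_m\le t<t'_m+d_m}\frac{|G_m(\tau)|}{d_m}.\tag{16}$$
It is piecewise constant and uses only regional data sampled up to time $t$. By Lemma IV.3(ii) and telescoping, every target satisfies
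$$\int_{\tau-Ch}^\tau\Pi(t)\,dt\ge\chi(\tilde X(t'_{\bar m},\tau))\ge a(y(\tau)-a)-a\tilde e_{t'_{\bar m}}(\tau)+\frac\eta2.\tag{17}$$

**Lemma V.3** *(Cost of the plan).* There is a constant $C_\eta$, independent of the grid, such that
$$\limsup_{\epsilon\to0}\Big(\frac hR\,\overline{\mathbb E}\,\Pi^2\Big)^{1/2}\le\big(e^{3\eta}(\kappa_\nu+\eta)\big)^{1/2}+C_\eta\sqrt{s_N}.$$

*Proof.* On a block of targets $[lb,(l+1)b)$, the times $t_k$ are constant. With $F=U_k^2$,
$$\frac d{d\tau}P_k^2=a\sum_{j\le k}\partial_jF\cdot\big(\dot y-\dot{\tilde e}_{t_j}\big).$$
Both $\tilde e_t$ and $\dot{\tilde e}_t$ are orthogonal to $\mathcal L_t$, so their covariances with $y$ equal their covariances with $\tilde e_t$. Recall also that $\sum_j\partial_jF\ge0$. Lemmas II.1 and IV.1 then give, uniformly on the block, $\mathbb EP_k^2=O(R/a)$ and
$$\mathbb E\Big(\frac d{d\tau}P_k^2\Big)^+=\varphi(a)\Big(\frac\lambda{\sqrt{2\pi}}\,\mathbb Q\Big[\sum_j\partial_jF\Big]+o(1)\Big)=R\big(\mathbb Q[F]+o(1)\big).$$
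The last equality follows by differentiating $\mathbb Q[F(X+v)]=e^v\mathbb Q[F]$.

Since $ab\to\infty$, (1) bounds the expected supremum of $P_k^2$ on a block by $bR(\mathbb Q[U_k^2]+o(1))$. There are $1/b$ blocks per unit time, and each request lasts $\Delta_kh$. The first term of (16) thus has mean square at most
$$\frac Rh\Big(\sum_k\Delta_k\mathbb Q[U_k^2]+o(1)\Big).$$

For the $m$th correction, put $s=d_m/h$. Both leads are at most $4d_m$. Apply the uniform bound of Lemma II.1, with $Z$ consisting of $\dot y$ and of $s^{-\nu/2}a\tilde e$ and $s^{-\nu/2}ad_m\dot{\tilde e}$ at the two sampling times. This gives
$$\mathbb EG_m^2\le C_\eta\frac Ra s^\nu,\qquad\mathbb E|G_m\dot G_m|\le C_\eta\frac Ra s^\nu\Big(a+\frac1{d_m}\Big).$$
At a given time $t$, the targets fill an interval of length $d_m$. It splits into at most $2+ad_m$ pieces on which both sampling times are constant. By (1), the correction has mean square at most
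$$C_\eta\frac{Rs^\nu(1+ad_m)}{ad_m^2}\le C_\eta\frac Rh\,2^{-m}s_N,$$
because $\nu\ge3$. Minkowski's inequality completes the proof. ∎

### C. Closed-loop implementation

The open-loop state is not measured. Bus $i$ replaces it in (16) by the regional components of
$$x(t)-\int_{t-1}^te^{A(t-s)}B_iu_i(s)\,ds,\tag{18}$$
where $B_i$ is the $i$th column of $B$. Call the resulting plan $\check\Pi$, and set it to zero for $t\le2$.

Take $\gamma>0$ small, with $(1-2\gamma)\bar\omega_i>\omega_i^{\rm thr}$ on $\mathcal I^\omega$. Let $\vartheta$ be a Lipschitz gate with values in $[0,1]$, equal to zero below $1-2\gamma$ and to one above $1-\gamma$. Each critical face applies the planned input
$$\mp\,\vartheta(\pm\omega_i/\bar\omega_i)\,\min\{1,(1+\eta)M_i\delta_i\check\Pi(t)\}.\tag{19}$$
In addition, each protected bus applies a *reflection*: whenever $|\omega_i|=\bar\omega_i$, it cancels the outward part of its net power.

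Between sampling times, the closed loop is a Lipschitz differential equation plus the normal cone of a convex set. It therefore has a unique global solution [17]. The controller is admissible, regional, and satisfies (4) by construction. It remains to bound its cost.

**Lemma V.4** *(Dissipation).* Fix $\gamma_0>0$. There is a function $\Psi(z)\asymp\|z\|+\|z\|^2$ on $\mathcal X$ with the following property. If $\dot z=Az+B(u'+u'')$ and the frequency component $z_\omega$ satisfies $z_\omega^Tu'\le-\gamma_0\|u'\|$, then almost everywhere
$$\dot\Psi\le-c\|z\|+C(\|u''\|+\|u''\|^2).$$

*Proof.* The energy satisfies $\dot V\le-\gamma_0\|u'\|+C\|u''\|^2$. A Lyapunov norm $\|\cdot\|_A$ for $A$ has derivative at most $-c\|z\|+C\|u'\|+C\|u''\|$. Take $\Psi=V+c'\|z\|_A$ with $c'$ small. ∎

In particular, under (4), if the injection deviation stops, then the state converges to the equilibrium and the input vanishes in finite time.

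Apply the lemma to $x$, with $u'$ the reflection and $u''$ the sum of $p$ and the bounded planned input. With $\Theta=\sqrt{1+\Psi}$ and $Z=C(1+\|p\|^2)$, we get $2\Theta\dot\Theta\le-c\Theta+Z$. Multiply by $\Theta^{m-1}$, use $Z\Theta^{m-1}\le\frac c2\Theta^m+\frac c2(2Z/c)^m$, and average. Since $\|u\|\le C(1+\|x\|+\|p\|)$, this yields
$$\overline{\mathbb E}(\|x\|+\|u\|)^m\le(Cm)^m\qquad(m\ge1,\ \epsilon\le1).\tag{20}$$

Call a time *high* for a face if $y_\alpha\ge(1-3\gamma)a_i$ at that time. Fix $\theta\in(0,1/2)$. Call $t$ *typical* if the following hold on the window $[t-3a^4,\,t+H+1]$.

- **(T1)** $\|x^o\|+\|p\|\le K$, and $\|x\|\le a^3$ at the times $t-3a^4$ and $t-a^4$.
- **(T2)** $y_\alpha\le a_i+1$ for every face.
- **(T3)** All high times belong to one critical face and lie within $\theta$ of each other.
- **(T4)** For critical faces, $|\tilde e_{t'}(\tau)|\le Ka(\tau-t')^{\nu/2}$ for every target $\tau$ and each of its sampling times $t'$.

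**Lemma V.5** *(Atypical times are negligible).* For $\gamma$ small and $K$ large, atypical times contribute $O(a^Ce^{-a^2/2-a})$ to $J$.

*Proof.* We first bound their probability. Condition (T1) follows from Borell's inequality on unit intervals, and from (20) with $m=a^2$. Rice's formula handles (T2).

Two high times that violate (T3) give $y_\alpha(\tau)+y_{\alpha'}(\tau')\ge2(1-3\gamma)a$. By (6) and Borell's inequality on unit squares, this has probability at most
$$Ca^8\exp\Big(-\frac{(1-3\gamma)^2}{1+\rho_0}a^2+Ca\Big).$$
For small $\gamma$, the coefficient of $a^2$ exceeds $1/2$. For small $\gamma$ we also have $(1-3\gamma)a_i\ge(1+c)a$ at noncritical faces, which handles their high times.

For (T4), the pairs $(t',\tau)$ form polynomially many families in which $t'$ is fixed and $\tau-t'\in[\ell,2\ell]$. In each family, Lemma IV.1 and (1) bound the standard deviation and the expected supremum by $C\ell^{\nu/2}$. Borell's inequality applies again.

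Hence $\overline{\mathbb P}(\text{atypical})\le a^Ce^{-a^2/2-a}$. Hölder's inequality and (20), with $m=a^2$, give the claim. ∎

*Proof of the upper bound in Theorem V.1.* Choose $\theta$ so that every $g_{ii}$ is positive on $[0,\theta]$. Let $t$ be typical, and put $z=x-x^o$.

*Intervals without high times.* On such an interval, $u_i\ne0$ implies $-\operatorname{sign}(u_i)z_{\omega,i}\ge\gamma\bar\omega_i$. Thus $u=0$ when $z$ is small. Moreover, Lemma V.4 with $u''=0$ gives $\dot\Psi\le-c\min\{\Psi,\sqrt\Psi\}$. Consequently,
$$\|z\|\le2a^3\text{ initially}\ \Longrightarrow\ \|z\|\le e^{-a^3}\text{ and }u=0\text{ after time }a^4/2.\tag{21}$$
If $[t-a^4,t]$ contains no high time, then $u(t)=0$.

*The high interval.* Otherwise, let $\tau_1$ be the first high time of the window, and let $\alpha$ be its face. By (T3) and (21), $\|z\|\le e^{-a^3}$ and $u=0$ on $[\tau_1-2,\tau_1]$.

Let $\tau_2$ be the first time in $[\tau_1,\tau_1+\theta]$ at which $\alpha$ reaches its limit, or another face reaches the fraction $1-2\gamma$ of its limit. Set $\tau_2=\tau_1+\theta$ if there is no such time. Until $\tau_2$, only the planned input of $\alpha$ acts. At each relevant sampling time $t'$, the signal (18) therefore equals $x^o(t')+e^Az(t'-1)$. Hence
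$$|\check\Pi-\Pi|\le a^Ce^{-a^3}.$$

By (T2) and (T4), $\tilde X\le Ca$ and $|G_m|\le Ca^2d_m^{\nu/2}$. Since $\delta\asymp a^{-2}$,
$$\delta\,\Pi\le\frac C{ah}+C\sqrt h\to0.$$
So the clipping in (19) is inactive, and $z=o(1)$ until $\tau_2$. No other face is high, so none reaches the fraction $1-2\gamma$ of its limit.

Suppose that $\alpha$ reaches its limit at $\tau_2$. Since $g_{ii}>0$ on $[0,\theta]$, the input has only moved the frequency inward, so $y(\tau_2)\ge a-o(1)$. By (T1), $|\dot y|\le Ca$, and thus $y\ge(1-o(1))a$ on $[\tau_2-Ch,\tau_2]$. This interval lies after $\tau_1$, and the gate equals one on it.

For small $\epsilon$ we have $(1+\eta)M_ig_{ii}\ge1$ on $[0,Ch]$. Also, (T4) gives $a|\tilde e_{t'_{\bar m}}(\tau_2)|\le C/a$. By (17),
$$\pm\omega_i(\tau_2)-\bar\omega_i\le\delta\,(C/a-\eta/2)+a^Ce^{-a^3}<0,$$
which is a contradiction. Hence no reflection occurs up to $\tau_1+\theta$. After that time the window contains no high times, so $z$ stays small and $u=0$.

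*Conclusion.* At every typical time,
$$\sum_jc_ju_j^2\le\sum_{\alpha\text{ critical}}c_i\big((1+\eta)M_i\delta_i\Pi_\alpha+e^{-a^2}\big)^2.$$
Apply Lemmas V.3 and V.5, with $s_N$ chosen so that $C_\eta\sqrt{s_N}\le\eta$. Letting $\eta\to0$ sufficiently slowly as $\epsilon\to0$ gives (12). ∎

## VI. Exact forecasts and fixed feedback

### A. Cooperation under exact forecasts

With exact forecasts the warning time does not shrink, so remote actuators have time to help. Define
$$\hat\omega_{ij}(s)=\bar\omega_i\,\frac{\mathbb E[\omega_j^o(0)\,\omega_i^o(s)]}{(\epsilon\sigma_i)^2}.$$
This is the expected frequency of bus $j$ a time $s$ before bus $i$ is at its upper limit, and it does not depend on $\epsilon$. Put
$$\mathcal A_{ij}=\{s\in(0,H):\ \operatorname{sign}(g_{ij}(s))\,\hat\omega_{ij}(s)>\omega_j^{\rm thr}\},$$
$$W_i=\sum_{j\in\mathcal I^u}\frac1{c_j}\int_0^Hg_{ij}^2,\qquad W_i^\Phi=\sum_{j\in\mathcal I^u}\frac1{c_j}\int_{\mathcal A_{ij}}g_{ij}^2.$$
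We have $W_i^\Phi>0$, because $\mathcal A_{ii}$ contains all small $s>0$.

**Theorem VI.1** *(Optimal effort under exact forecasts).* Under Assumption III.1 with $\varrho=0$, as $\epsilon\to0$,
$$J^*\sim\sum_{i\in\mathcal I^\omega}\frac{4R_i\delta_i^2}{W_i},\qquad J^*_\Phi\sim\sum_{i\in\mathcal I^\omega}\frac{4R_i\delta_i^2}{W_i^\Phi}.$$

*Proof. Lower bounds.* In (15), take $L_\alpha=\delta_i/W_i$ and let $Y$ be a cutoff of $X_0^+$. Both $\mathbb Q[YX_0]$ and $\mathbb Q[Y^2]$ can be made arbitrarily close to $2$. Lemma V.2 then gives the bound on $J^*$.

Now impose (4). The functions $g_{ij}$ and $\hat\omega_{ij}$ are analytic on $[0,\infty)$, and $\hat\omega_{ij}$ tends to zero. Up to arbitrarily small measure, $(0,H)\setminus\mathcal A_{ij}$ is therefore a finite union $\mathcal B_{ij}$ of intervals on which
$$\operatorname{sign}(g_{ij})\,\hat\omega_{ij}\le\omega_j^{\rm thr}-2\gamma'$$
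for some $\gamma'>0$.

Consider an upper face; lower faces are symmetric. For $s\in\mathcal B_{ij}$, the term $-u_j(t)g_{ij}(s)\mu(t+s)$ in (15) can be positive only if
$$|\omega_j^o(t)-\hat\omega_{ij}(s)|\ge\gamma'\quad\text{or}\quad\|x(t)-x^o(t)\|\ge\gamma'.$$
The residual
$$\omega_j^o(t)-\hat\omega_{ij}(s)\,y(t+s)/a\tag{22}$$
is independent of $y(t+s)$ and has variance $O(\epsilon^2)$. So the first event, together with $\mu(t+s)\ne0$, has probability $O(Re^{-ca^2})$. The second event has average probability at most $CJ(u)$, because $A$ is Hurwitz.

Take $L_\alpha=\delta_i/W_i^\Phi$, so that $L_\alpha\mu\le C/a$. By Cauchy–Schwarz, the sets $\mathcal B_{ij}$ contribute at most $(C/a)(J(u)+Re^{-ca^2})$ to the middle term of (15). Apply Lemma V.2 with $g_{ij}$ set to zero on $\mathcal B_{ij}$, and let these sets exhaust the complements of the $\mathcal A_{ij}$. This gives the bound on $J_\Phi^*$.

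*Upper bounds.* We treat $J_\Phi^*$ first. Choose finite unions of closed intervals $\mathcal K_{ij}\subset\mathcal A_{ij}$ such that
$$\tilde W_i:=\sum_j\frac1{c_j}\int_{\mathcal K_{ij}}g_{ij}^2\ge\frac{W_i^\Phi}{1+\eta}.$$
On these sets, the inequality defining $\mathcal A_{ij}$ holds with some margin $3\gamma'$. Choose $\theta$ so small that $\mathcal K_{ij}\subset(\theta,H-\theta)$ and
$$(1+\eta)\sum_j\frac1{c_j}\int_{\mathcal K_{ij}}g_{ij}(s)g_{ij}(s+s')\,ds\ge\tilde W_i\qquad(|s'|\le\theta).\tag{23}$$

Let $a'=a-\eta/a$. Call $\tau$ a *peak* of a critical face if $y(\tau)>a'$ and $\tau$ is the earliest maximizer of $y$ on $[\tau-\theta,\tau+\theta]$. A peak is known at time $\tau+\theta-H$. For each peak, plan the adapted input
$$u_j(\tau-s)=\mp(1+\eta)\,\delta_i\,a(y(\tau)-a')\,\frac{g_{ij}(s)}{c_j\tilde W_i},\qquad s\in\mathcal K_{ij}.$$
Sum these plans and clip the result to $[-1,1]$. Enforce (4) by Lipschitz gates that are fully open at distance $\gamma'$ beyond the thresholds, and add the reflection. Then (20) holds.

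Replace (T4) by the requirement that the residuals (22), and their counterparts for lower faces, be at most $\gamma'$ in absolute value whenever $t+s$ is in the window, $s\le H$ and $y(t+s)\ge a-1$. If this fails, then $y$ plus or minus $c'/\epsilon$ times the residual exceeds $(1+cc')a-1$. That process has variance at most $1+Cc'^2$. Borell's inequality with a small fixed $c'$ shows that Lemma V.5 remains valid.

Let $t$ be typical. If $[t-a^4,t+H]$ has no high time, the plan vanishes on $[t-a^4,t]$, and (21) gives $u(t)=0$. Otherwise, (21) gives $\|z\|\le e^{-a^3}$ a time $H$ before the first high time.

The window contains at most one peak. Its plan is $O(1/a)$, so the clipping is inactive and the gates are open. By (23), the plan keeps the frequency strictly safe at all high times. The other times are safe because $z=o(1)$. Hence no reflection occurs.

Such a peak is the earliest maximizer of its excursion above $a'$, and it costs $(1+\eta)^2\delta_i^2a^2(y(\tau)-a')^2/\tilde W_i$. Excursions that exceed a level $v$ are no more frequent than upcrossings of $v$, and
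$$\int_{a'}^\infty2a^2(v-a')\frac\lambda{2\pi}e^{-v^2/2}dv\le(2e^\eta+o(1))R.$$
Sum over faces and let $\eta\to0$. For $J^*$, replace $\mathcal A_{ij}$ by $(0,H)$ and omit the gates. ∎

### B. Fixed barrier feedback

**Proposition VI.2** *(Exponential loss without retuning).* Let $u=k(x,p)$ be an admissible, locally Lipschitz feedback that does not depend on $\epsilon$. Suppose that it gives $\pm\dot\omega_i\le0$ for every $i\in\mathcal I^\omega$, every $p$, and every safe state with $\omega_i=\pm\bar\omega_i$. Then $J(u)\ge e^{c/\epsilon^2}J_\Phi^*$ for some $c>0$ and all small $\epsilon$.

*Proof.* Fix a critical bus $i$. Let $w_v$ be the conditional mean of $(x^o,p)$ given $\omega_i^o=\bar\omega_i$ and $\dot\omega_i^o=v\lambda_i\bar\omega_i$. This point does not depend on $\epsilon$, and its squared Cameron–Martin norm is $a^2(1+v^2)$. By (6), it is safe for small $v>0$. Hence $|k_i(w_v)|\ge M_i\lambda_i\bar\omega_iv$.

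The point $w=w_v/(1+v^2)$ is within $O(v^2)$ of $w_v$. For a small fixed $v$, the Lipschitz property gives $|k_i|\ge c$ on a ball of some radius $2d$ about $w$. By the Cameron–Martin formula, $(x^o,p)$ lies within $d$ of $w$ with probability at least $\frac12\exp(-a^2/(2+2v^2))$ for small $\epsilon$.

On this event, either $|u_i|\ge c$ or $\|x-x^o\|\ge d$. Its probability is therefore at most $CJ(u)$. Theorems V.1 and VI.1 give $J^*_\Phi\le Ce^{-a^2/2}$, and the claim follows. ∎

The proposition covers, for any fixed gains, the continuous-time barrier law from which [1] builds its reference trajectory. It makes no claim about the receding-horizon law of [1].

## VII. Example

Consider a network with one critical bus $i$, and keep the law of the injections fixed. Theorems V.1 and VI.1 show that imperfect forecasts multiply the optimal effort by
$$\frac{J^*(\varrho)}{J^*(0)}\sim\frac{\kappa_{\nu_i}c_iM_i^2W_i}{2h_i}\asymp\epsilon^{-2/(4r_i+3)}.$$
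The table lists the first four cases, with the bounds of Lemma IV.2.

| Hops to nearest forecast error | Order of the factor | Interval containing $\kappa_\nu$ |
|---|---|---|
| 0 | $\epsilon^{-2/3}$ | $[1.58,\,1.98]$ |
| 1 | $\epsilon^{-2/7}$ | $[1.84,\,1.93]$ |
| 2 | $\epsilon^{-2/11}$ | $[1.90,\,1.95]$ |
| 3 | $\epsilon^{-2/15}$ | $[1.93,\,1.96]$ |

The first row includes control without any preview. In that row, the leading term of the effort is proportional to $\varrho_i^{2/3}$. The last row corresponds to a two-hop region, as used in [1], with exact forecasts inside it and an imperfect one next to it.

In every row, the stability constraint is asymptotically free. Under exact forecasts, it multiplies the effort asymptotically by $W_i/W_i^\Phi$.

## VIII. Conclusions

We have determined the small-noise cost of hard frequency limits in a linearized network with Ornstein–Uhlenbeck injections. Under imperfect forecasts, the distance to the nearest forecast error sets the warning time, and regional control is asymptotically optimal. Under exact forecasts, cooperation and the stability constraint enter through two explicit integrals of the impulse responses.

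The results concern a fixed network with unsaturated inputs. They give no error bound at a prescribed noise level, and convergence can be expected to be slow when $r_i$ is large or the forecast errors are small. The transition between the two theorems, input saturation, and nonlinear power flows remain open.
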